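# An Almost-Linear Reduction from Lagrangian Duals with Small Combinatorial Blocks to Small Linear Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear programs in which $n$ bounded blocks of at most $q$ variables are coupled by $d$ side constraints. The costs and side constraints are arbitrary reals. The positive values of each variable at the vertices of its block must lie within a factor $\Delta$ of each other. For every fixed $\epsilon>0$, a Las Vegas algorithm solves the program and its Lagrangian dual exactly with an expected $n^{1+\epsilon}(dq\log 2\Delta)^{O(1/\epsilon)}$ arithmetic operations and linear programs of size polynomial in $d$ and $q$. Given a strongly polynomial algorithm for explicit linear programs, as recently announced, the exponential dependence on $d$ of multidimensional search thus becomes polynomial for this class, at the price of a factor $n^\epsilon$.

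# 1 Introduction

This paper concerns the problem

$$\max\Big\{\sum_{i=1}^n c_i^Tz_i \;:\; \sum_{i=1}^n A_iz_i=b_0,\ \ z_i\in P_i\Big\},\tag{1}$$

where $b_0\in\mathbf R^d$. Each *block* $P_i=\{z\ge0: B_iz=b_i\}$ is a nonempty polytope with at most $q$ variables and $q$ equations. Relaxing the $d$ side constraints gives the Lagrangian dual, which is to minimize

$$g(\lambda)=\lambda^Tb_0+\sum_{i=1}^n\max_{z\in P_i}\,(c_i-A_i^T\lambda)^Tz.\tag{2}$$

Special cases include linear programs with $d$ rows and bounded variables, least-absolute-deviations regression, and relaxations of multiple-choice knapsack problems. Evaluating $g$ takes time linear in $n$. We ask how much more it costs to minimize $g$ exactly, with an operation count that is independent of the numbers in $c_i$, $A_i$ and $b_0$.

For fixed $d$, good answers come from Megiddo's multidimensional search [Meg84]. Zemel [Zem84] obtained linear time for multiple-choice problems and regression. Cohen and Megiddo [CoMe93] and Norton, Plotkin and Tardos [NPT92] treated functions computed by piecewise affine algorithms. Agarwala and Fernández-Baca [AgFe93] accelerated that scheme with a weighted search and applied it to Lagrangian duals. Cslovjecsek et al. [CEHRW21] obtained near-linear bounds for block-structured programs. All these bounds are at least exponential in $d$. Agarwala and Fernández-Baca point out a hidden factor $2^{O(d^2)}$, and observe that large constants seem to accompany every use of the technique.

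Two other approaches do not settle the question. Clarkson's sampling algorithm [Cla95] needs the optimum to be determined by a few constraints, whereas the minimum of (2) can depend on all $n$ terms. A recent preprint [SPLP26] gives a strongly polynomial algorithm for general linear programming. Its bound is a high power of $n$ when applied to (1), which has at least $n$ equations and $n$ variables.

A block has *spread* at most $\Delta$ if $z_j\le\Delta z'_j$ for every coordinate $j$ and all vertices $z,z'$ with $z'_j>0$. Simplices and intervals have spread 1. A block with integer data of absolute value at most $H$ has spread at most $(qH)^{2q}$, by Cramer's rule.

A *step* is an arithmetic operation, a comparison, the generation of a random bit, or the primal and dual solution of an explicit linear program with $O(d^2q)$ variables and constraints. As in [AgFe93], arithmetic has unit cost. We assume $n,q\ge2$ and $d,\Delta\ge1$, and logarithms are to base 2.

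**Theorem 1** *Suppose every block has spread at most a given number $\Delta$. For every integer $t\ge1$, a Las Vegas algorithm finds an optimum solution of (1) and a minimizer of (2), or reports that (1) is infeasible, in an expected*

$$n^{1+1/t}\,\big(dq\log(n\Delta)\big)^{O(t)}$$

*steps. The constant in the exponent is absolute.*

Taking $t=\lceil2/\epsilon\rceil$, or letting $t$ grow slowly with $n$, we get the following.

**Corollary 1** *Assume that explicit linear programs can be solved with a number of operations polynomial in their dimensions, as stated in [SPLP26]. Then, for blocks of spread at most $\Delta$ and fixed $\epsilon>0$, problems (1) and (2) take an expected $n^{1+\epsilon}(dq\log2\Delta)^{O(1/\epsilon)}$ operations. If $d$, $q$ and $\log 2\Delta$ are $n^{o(1)}$, they take an expected $n^{1+o(1)}$ operations.*

Theorem 1 itself does not rely on [SPLP26]. We know of no earlier bound, independent of the numerical data, that is almost linear in $n$ and less than exponential in $d$, even when every block is an interval. The theorem is useful only when the blocks are small. In particular, it does not speed up the algorithms of [AgFe93] for a single large connected matroid or graph.

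The proof has three parts. Section 2 shows how to minimize a sum of two convex functions, up to a tiny fraction of the width of the second, using an exact solver for the first. Section 3 applies this with the widest blocks as the first function. The resulting point lets us fix variables in many blocks at once, and the exact solver is a recursive call. Section 4 removes a boundedness assumption on $\lambda$, recovers the primal solution, and gives applications.

# 2 Approximate Search with an Exact Subroutine

For a polytope $U\subset\mathbf R^D$, define its *support function* and *width* by

$$h_U(x)=\max_{u\in U}u\cdot x,\qquad w_U(x)=h_U(x)+h_U(-x).$$

Both are additive under Minkowski sums. The *first minimizer* of a function is its lexicographically smallest minimizer. We use the following form of the accuracy certificates of Nemirovski, Onn and Rothblum [NOR10].

**Theorem 2** *Let $R\ge1$ and $0<\rho<1$. There is a procedure* CUT *that adaptively makes queries $u_1,\dots,u_T\in[-R,R]^m$, receives for each $u_s$ an arbitrary answer $y_s$ with $\|y_s\|_1=1$, and returns weights $\alpha_s\ge0$ of sum 1 such that*

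$$\sum_s\alpha_s\,y_s\cdot(u-u_s)\le\rho\qquad\text{for all }u\in[-R,R]^m.$$

*It uses $(1+m\log(2R/\rho))^{O(1)}$ queries and operations.*

The purpose of this section is to prove the next result. Its error term is measured at the point returned and does not depend on how steep $\psi$ is.

**Theorem 3** *Let $\psi$ be a continuous convex function on a nonempty compact convex set $X\subset\mathbf R^D$, $D\ge2$. Let $U$ be a polytope that is not a point, let $f=\psi+h_U$, and let $0<\varepsilon<1$. Suppose we have subroutines that maximize linear functions over $U$, and that find the first minimizer on $X$ of any function*

$$\psi(x)+a_0\cdot x+\sum_{j=1}^{D}|a_j\cdot x|.$$

*Then an algorithm* ALLOCATE *finds, with $(D\log(2/\varepsilon))^{O(1)}$ operations and subroutine calls, a point $\bar x\in X$ such that either*

*(i) $f(\bar x)-\varepsilon\,w_U(\bar x)<\min_Xf$, or*

*(ii) $w_U(\bar x)=0$ and $\bar x$ is the first minimizer of $f$.*

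## 2.1 Preliminaries

For completeness, we first verify Theorem 2 in our model of computation.

**Proof of Theorem 2:** Given a simplex and a halfspace whose boundary contains its centroid, the method of Yamnitsky and Levin [YaLe82] encloses their intersection in a new simplex. The volume falls by a factor $1-\Omega(m^{-2})$, and only rational operations are used.

Start with a simplex around the cube. If the centroid lies outside the cube, cut parallel to a violated facet. Otherwise query it and keep the side $y_s\cdot(u-u_s)\ge0$. Stop when the volume is below $(\rho/4R)^m$ times that of the cube.

Suppose some $u$ in the cube had $y_s\cdot(u-u_s)\ge\rho/2$ for all $s$. The cube shrunk towards $u$ by the factor $\rho/4R$ would then survive every cut, which is impossible. By the minimax theorem, the minimum of

$$R\,\Big\|\sum_s\alpha_sy_s\Big\|_1-\sum_s\alpha_s\,y_s\cdot u_s$$

over convex weights is therefore at most $\rho/2$. The coefficients of this linear program are at most $R$ in absolute value. Round them by bisection to within $\rho/(4m+4)$, and solve the rounded program with any polynomial-time algorithm. This loses at most another $\rho/2$. □

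We also need a crude version of a barycentric spanner [AwKl08].

**Lemma 1** *Let $Y=-Y$ be a nonempty compact subset of $\mathbf R^D$. With $O(D^2)$ linear maximizations over $Y$ and $D^{O(1)}$ operations, we can find linearly independent $a_1,\dots,a_m\in Y$ such that every $y\in Y$ equals $\sum_j\gamma_ja_j$ with $\sum_j|\gamma_j|\le2^D$.*

**Proof:** Given $a_1,\dots,a_{j-1}$, test a basis of their orthogonal complement for a vector $\xi_j$ that is not orthogonal to $Y$. Stop if there is none. Otherwise let $a_j$ maximize $\xi_j\cdot y$ over $Y$. Applying $\xi_j$ to $y=\sum_i\gamma_ia_i$ gives $|\gamma_j|\le1+\sum_{i>j}|\gamma_i|$. Hence $\sum_j|\gamma_j|\le2^m-1$. □

The next lemma is an instance of the equivalence of weak optimization and weak separation [GLS88].

**Lemma 2** *Let $C=[-1,1]^m$, let $Z\subseteq RC$ be a polytope, and let $u\in RC$, where $R\ge1$. Let $0<\eta<1$. With $(1+m\log(2R/\eta))^{O(1)}$ operations and linear maximizations over $Z$, we can either find $\xi$ with $h_Z(\xi)<\xi\cdot u$ or conclude that $u\in Z+\eta C$.*

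**Proof:** Run CUT on $C$ with $\rho=\eta/(2mR)$. For a query $\xi_s$, let $z_s\in Z$ maximize $\xi_s\cdot z$. We are done if $\xi_s\cdot(z_s-u)<0$ or if $z_s=u$. Otherwise answer $y_s=(u-z_s)/\|u-z_s\|_1$, and note that $y_s\cdot\xi_s\le0$.

If CUT finishes, its guarantee gives $\|\sum_s\alpha_sy_s\|_1\le\rho$. Let $\bar z$ be the convex combination of the $z_s$ with weights proportional to $\alpha_s/\|u-z_s\|_1$. Since $\|u-z_s\|_1\le2mR$, we get $\|u-\bar z\|_1\le2mR\rho=\eta$. □

## 2.2 The Allocation Algorithm

We now prove Theorem 3. The algorithm replaces $U$ by a small parallelotope inside it, and uses cutting planes to decide where the parallelotope should go.

Apply Lemma 1 to $U-U$, obtaining $a_j=v_j-v'_j$ with $v_j,v'_j\in U$ for $1\le j\le m$. Put

$$p=\frac1{2m}\sum_j(v_j+v'_j),\qquad y(x)=\frac1{2m}(a_1\cdot x,\dots,a_m\cdot x),$$

$$Z=\Big\{u\in\mathbf R^m:\ p+\frac1{2m}\sum_ju_ja_j\in U\Big\}.$$

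Then $C\subseteq Z\subseteq RC$, where $C=[-1,1]^m$ and $R=m2^{D+1}$. Moreover,

$$h_U(x)=p\cdot x+h_Z(y(x)),\qquad 0\le h_Z(y(x))\le w_U(x).\tag{3}$$

Let $\eta=\varepsilon/3$ and $Z_j=(1-j\eta)Z$. Thus $Z_{j+1}+\eta C\subseteq Z_j$ for $j=0,1,2$.

ALLOCATE runs CUT on $RC$ with $\rho=\eta/2$. It answers a query $u_s$ by first applying Lemma 2 to $Z_2$ and $u_s$.

**Case I:** A separating vector $\xi$ is found. Answer $y_s=-\xi/\|\xi\|_1$. As $Z_3+\eta C\subseteq Z_2$,

$$y_s\cdot(z-u_s)\ge\eta\qquad\text{for all }z\in Z_3.\tag{4}$$

**Case II:** We learn that $u_s\in Z_2+\eta C\subseteq Z_1$. Then $u_s+\eta C\subseteq Z$, so the function

$$f_s(x)=\psi(x)+p\cdot x+u_s\cdot y(x)+\eta\|y(x)\|_1$$

satisfies $f_s\le f$. Compute its first minimizer $x_s$ with the subroutine.

If $y(x_s)=0$, then $w_U(x_s)=0$ and $f(x_s)=f_s(x_s)$. The two functions then have the same minimum, and every minimizer of $f$ minimizes $f_s$. So $x_s$ satisfies (ii), and we return it. Otherwise answer $y_s=y(x_s)/\|y(x_s)\|_1$.

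Suppose CUT finishes. Let $I$ be the set of queries in Case II and let $A=\sum_{s\in I}\alpha_s$. By (4), every $z\in Z_3$ satisfies

$$\sum_{s\in I}\alpha_s\,y_s\cdot(z-u_s)\le\eta/2-\eta(1-A)<\eta A.\tag{5}$$

In particular $A>0$. For $s\in I$, choose weights $\beta_s$ of sum 1 proportional to $\alpha_s/\|y(x_s)\|_1$, and return $\bar x=\sum_{s\in I}\beta_sx_s$. Rescaling (5) and maximizing over $z$ gives

$$h_{Z_3}(y(\bar x))<\sum_{s\in I}\beta_s\big(u_s\cdot y(x_s)+\eta\|y(x_s)\|_1\big).$$

By (3) and the convexity of $\psi$,

$$f(\bar x)-\varepsilon w_U(\bar x)\le\psi(\bar x)+p\cdot\bar x+h_{Z_3}(y(\bar x))<\sum_{s\in I}\beta_sf_s(x_s)\le\min_Xf.$$

This is (i). Since $\log R=O(D)$, the cost is as claimed. □

# 3 Convex Optimization with Many Blocks

Set $D=d+1$, $x=(1,\lambda)$ and $M_iz=(c_i^Tz,-A_iz)$. From now on, a block is a polytope $P_i$ together with a linear map $M_i$ into $\mathbf R^D$. For a face $F$ of $P_i$, we abbreviate $h_{M_iF}$ and $w_{M_iF}$ to $h_F$ and $w_F$.

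Fix a compact box $\mathcal Q\subset\mathbf R^d$, possibly of lower dimension. An *instance* consists of an objective

$$g(x)=\ell\cdot x+\sum_ih_{P_i}(x)$$

and a set of *conditions*. Each condition has the form $h_P(x)\le a\cdot x$ for some block $P$ and vector $a$. The *domain* $X$ is the set of $x\in\{1\}\times\mathcal Q$ that satisfy the conditions. It is compact and convex. To *solve* the instance is to find the first minimizer of $g$ on $X$ or to report that $X$ is empty.

**Theorem 4** *An instance with no conditions and $n$ blocks of spread at most $\Delta$ can be solved within the bound of Theorem 1.*

## 3.1 The Basic Tools

The algorithm maintains a face $F_i$ of each block. Call block $i$ *live* if $M_iF_i$ is not a point. Our first tool finds a set that contains many wide blocks in every direction. It follows the idea of peeling coresets [AHY08].

**Lemma 3** *Suppose there are at most $N$ blocks, more than $kD$ of them live. Let $\kappa=N2^{D(1+\lceil\log N\rceil)}$. In $N(Dq\log N)^{O(1)}$ steps we can find a set $S$ of at most $kD$ blocks with the following property. For every $x$, at least $k$ blocks $i\in S$ satisfy*

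$$\kappa\,w_{F_i}(x)\ge\sum_{j\notin S}w_{F_j}(x).$$

**Proof:** Put the blocks at the leaves of a balanced binary tree. At leaf $i$, store the vectors that Lemma 1 gives for $M_i(F_i-F_i)$, labelled $i$. At an internal node, store those it gives for the children's vectors and their negatives, keeping the labels.

For every block $j$ in the tree,

$$w_{F_j}(x)\le(\kappa/N)\max_a|a\cdot x|,$$

where $a$ ranges over the vectors at the root. A vector $a$ with label $i$ has $|a\cdot x|\le w_{F_i}(x)$.

Call the at most $D$ blocks labelling the root a *layer*. Delete them and recompute their ancestors. Do this $k$ times, and let $S$ be the union of the layers. Every $j\notin S$ was in the tree when each layer was chosen. Hence, for each $x$, every layer contains a block satisfying the required inequality. □

The second tool is reduced-cost fixing, which also underlies Tardos's algorithm [Tar86]. This is the only place where the spread is used.

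**Lemma 4** *Let $F$ be a face of $P_i$ obtained by setting variables to zero, and suppose $w_F(x)>0$. In $(Dq)^{O(1)}$ steps we can set one more variable to zero so that the new face $F'$ is nonempty, and every vertex $z$ of $F$ outside $F'$ satisfies*

$$h_F(x)-x\cdot M_iz\ \ge\ w_F(x)/(q\Delta).$$

**Proof:** Duality gives reduced costs $\bar c_j\ge0$ with $h_F(x)-x\cdot M_iz=\sum_j\bar c_jz_j$ on $F$. At a minimizer $z'$ of $x\cdot M_iz$ this sum equals $w_F(x)$. Choose $j$ with $\bar c_jz'_j\ge w_F(x)/q$, and impose $z_j=0$. The maximizers remain in $F'$. Every vertex with $z_j>0$ has $z_j\ge z'_j/\Delta$, which gives the bound. □

The third tool is Clarkson's algorithm, applied to implicit convex constraints as in [Cha04].

**Lemma 5** *An instance with at most $m$ conditions, $m\ge2$, can be solved by solving an expected $O(D\log m)$ instances with the same objective and at most $6D^2$ of the conditions. The expected additional work is $m(Dq\log m)^{O(1)}$ steps.*

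**Proof:** Order points by objective value and then lexicographically. The points of the box that precede a given point form a convex set. By Helly's theorem, the answer for any set of conditions, including the answer "empty", is determined by at most $D$ of them. The problem is therefore of LP type with combinatorial dimension at most $D$ [MSW96]. The stated bounds are those of the iterated reweighting algorithm [Cla95, GäWe96]. A violation test is one linear program over a block. □

## 3.2 The Sweep

Fix an integer $r\ge2$. An instance has *level* $l$ if its objective has at most $N=2Dr^l$ blocks and it has at most $6D^2$ conditions. For $l\ge1$, take $\kappa$ from Lemma 3 and put

$$k=r^{l-1},\qquad \Lambda=\kappa q\Delta N2^D,\qquad \varepsilon=(1+\Lambda)^{-(D+1)}.$$

**Algorithm** SWEEP

**Input:** An instance of level $l$.

**Output:** Its first minimizer, or EMPTY.

**Step 1.** If $X=\emptyset$, return EMPTY. If $l=0$, solve the instance directly and return the answer. Otherwise set $F_i\leftarrow P_i$ for all $i$.

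**Step 2.** Choose a point $p_i\in M_iF_i$ for every $i$. If at most $kD$ blocks are live, finish as follows. For each block that is not live, replace its term in $g$ by $p_i\cdot x$ and add the condition $h_{P_i}(x)\le p_i\cdot x$. Solve the resulting instance and return the answer.

**Step 3.** Find $S$ by Lemma 3, and let

$$U=\sum_{i\notin S}M_iF_i,\qquad \psi(x)=\ell\cdot x+\sum_{i\in S}h_{P_i}(x),\qquad f=\psi+h_U.$$

Apply Lemma 1 to $U-U$ to get $a_1,\dots,a_m$.

**Step 4.** For each of the $2m$ vectors $\nu=\pm2^Da_j$, let

$$X_\nu=\{x\in X:\ h_{P_i}(x)\le(p_i+\nu)\cdot x\ \text{ for all }i\notin S\}.$$

If $X_\nu\ne\emptyset$, run ALLOCATE on $X_\nu,\psi,U,\varepsilon$ to get a point $x_\nu$.

**Step 5.** Let $\bar x$ be the point $x_\nu$ with the least *score* $f(x_\nu)-\varepsilon w_U(x_\nu)$, breaking ties lexicographically. If $w_U(\bar x)=0$, return $\bar x$.

**Step 6.** For every $i\in S$ with $\kappa w_{F_i}(\bar x)\ge w_U(\bar x)$, shrink $F_i$ by applying Lemma 4 at $\bar x$. Go to Step 2.

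In Step 1 we replace each support function by its dual linear program. The emptiness test and the direct solution then need $O(d)$ linear programs with $O(d^2q)$ variables and constraints. In Step 3 some live block lies outside $S$, so $U$ is not a point.

The minimizations and emptiness tests in Steps 2 and 4 use Lemma 5. A term $|a\cdot x|$ is the support function of a segment, which is a block with two variables and spread 1. Each objective therefore has at most $kD+D\le2Dr^{l-1}$ blocks. The instances produced by Lemma 5 thus have level $l-1$, and we solve them recursively.

## 3.3 Correctness and Running Time

We argue by induction on the level, so assume that recursive calls are answered correctly. Suppose $X\neq\emptyset$. Let $x^*$ be the first minimizer and let $g^*=g(x^*)$. We will maintain the invariant

$$h_{F_i}(x^*)=h_{P_i}(x^*)\qquad\text{for all }i.\tag{6}$$

Since $a_j\in U-U$, we have $\nu\cdot x\le2^Dw_U(x)$. Consequently

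$$h_{F_i}(x)\le h_{P_i}(x)\le h_{F_i}(x)+2^Dw_U(x)\qquad(x\in X_\nu,\ i\notin S).\tag{7}$$

In particular, $f(x)=g(x)$ whenever $x\in X_\nu$ and $w_U(x)=0$.

**Lemma 6** *Suppose (6) holds at the start of an iteration. If the iteration returns a point, that point is $x^*$. Otherwise,*

$$f(\bar x)\le g^*+\varepsilon w_U(\bar x)\quad\text{and}\quad w_U(\bar x)>0.\tag{8}$$

**Proof:** In Step 2, the new objective equals $g$ on the new domain, and that domain contains $x^*$ by (6). So a point returned there is $x^*$.

Otherwise, choose $\nu$ to maximize $\nu\cdot x^*$. By Lemma 1, $\nu\cdot x^*\ge w_U(x^*)\ge w_{F_i}(x^*)$ for $i\notin S$. Together with (6), this gives $x^*\in X_\nu$ and $f(x^*)=g^*$.

Consider the two outcomes of Theorem 3 for this $\nu$. In outcome (i), the score of $x_\nu$ is less than $g^*$. In outcome (ii),

$$g^*\le g(x_\nu)=f(x_\nu)\le f(x^*)=g^*.$$

Both points then minimize $g$ on $X$ and $f$ on $X_\nu$. Each is the first minimizer for one of these problems, so $x_\nu=x^*$, and its score is $g^*$.

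In either case the score of $\bar x$ is at most $g^*$. This proves (8) if $w_U(\bar x)>0$. If $w_U(\bar x)=0$, the score of $\bar x$ is $g(\bar x)\ge g^*$. Then outcome (ii) must have occurred, $\bar x$ minimizes $g$, and the tie-breaking rule gives $\bar x=x^*$. □

A variable fixed in Step 6 may be slightly positive in the primal optimum, and this error is amplified by later fixings. The next lemma shows that the amplification can happen only $D+1$ times, however many iterations there are.

**Lemma 7** *Invariant (6) holds throughout.*

**Proof:** By the minimax theorem, some $p^*\in\ell+\sum_iM_iP_i$ satisfies $p^*\cdot x\ge g^*$ for all $x\in X$. By Carathéodory's theorem, it is a convex combination

$$p^*=\sum_s\theta_sp^s,\qquad p^s=\ell+\sum_iM_iz_i^s,$$

of at most $D+1$ terms, where $\theta_s>0$ and each $z_i^s$ is a vertex of $P_i$. Since $p^*\cdot x^*\ge g(x^*)$, every $z_i^s$ attains $h_{P_i}(x^*)$.

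Call $s$ *lost* if $z_i^s\notin F_i$ for some $i$, and let $\mu$ be the total weight of the lost indices. Initially $\mu=0$. If $\mu<1$, some index is not lost, and (6) follows.

Consider an iteration that starts with $\mu<1$ and reaches Step 6. Write $w=w_U(\bar x)>0$, and define

$$\delta_s=f(\bar x)-p^s\cdot\bar x=\sum_{i\in S}\big(h_{P_i}(\bar x)-\bar x\cdot M_iz_i^s\big)+\sum_{i\notin S}\big(h_{F_i}(\bar x)-\bar x\cdot M_iz_i^s\big).$$

By (8), $\sum_s\theta_s\delta_s\le\varepsilon w$. We bound $\delta_s$ from below.

- If $s$ is already lost, (7) gives $\delta_s\ge-N2^Dw$.
- If $s$ is not yet lost, every summand is nonnegative.
- If, in addition, $s$ becomes lost in this iteration, Lemma 4 shows that one summand is at least $w/(\kappa q\Delta)$.

Hence the new lost weight $\mu'$ satisfies

$$\mu'-\mu\le\kappa q\Delta\,(\varepsilon+N2^D\mu)\le\Lambda(\varepsilon+\mu).$$

So $\mu+\varepsilon$ grows by a factor of at most $1+\Lambda$ in an iteration. It grows only when a new index is lost, which happens in at most $D+1$ iterations. Therefore $\mu'+\varepsilon\le(1+\Lambda)^{D+1}\varepsilon=1$, and $\mu'<1$. □

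**Proof of Theorem 4:** We may assume $t\le\log n$, since otherwise we can use $\lfloor\log n\rfloor$ instead. Take $r=\lceil n^{1/t}\rceil$ and call SWEEP at level $t$. Its answer is correct by Lemmas 6 and 7.

By Lemma 3, Step 6 shrinks at least $k$ faces. Each face can be shrunk at most $q$ times. A call therefore has at most $Nq/k+1=2Dqr+1$ iterations.

At every level, $\log N$ and $\log(1/\varepsilon)$ are polynomial in $d$ and $\log(nq\Delta)$. A linear maximization over $U$ takes one linear program per block. By Theorem 3 and Lemmas 3–5, there is a number $\Gamma=(dq\log(n\Delta))^{O(1)}$ such that the worst-case expected cost $T_l$ at level $l$ satisfies

$$T_0\le\Gamma,\qquad T_l\le\Gamma r\,(T_{l-1}+r^l).$$

By induction, $T_l\le(2\Gamma r)^{l+1}$. Since $r\le2n^{1/t}$, we obtain $T_t\le n^{1+1/t}(4\Gamma)^{t+1}$. □

# 4 Solving the Lagrangian Dual when the Number of Constraints Grows

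We now deduce Theorem 1, using an expected $O(d^2)$ applications of Theorem 4.

**Finding the multipliers.** Let $g_0$ be the function (2) with all costs set to zero. Using $2d$ boxes, compute

$$\sigma=\min\{g_0(\lambda):\|\lambda\|_\infty=1\}$$

and a minimizer $\lambda^0$. If (1) is feasible then $g_0\ge0$, so we report infeasibility when $\sigma<0$.

Suppose $\sigma>0$. Let $c^-$ and $c^+$ be the least and greatest values of $\sum_ic_i^Tz_i$ over the product of the blocks. Then $g(\lambda)\ge\sigma\|\lambda\|_\infty+c^-$ and $g(0)=c^+$. It therefore suffices to minimize $g$ on the box $\|\lambda\|_\infty\le(c^+-c^-)/\sigma$. By duality, (1) is feasible and its value is this minimum.

Suppose $\sigma=0$. Every feasible solution then has $z_i$ in the face $P'_i$ of $P_i$ that maximizes $-(\lambda^0)^TA_iz$. This face is obtained by setting to zero the variables with positive reduced cost $\bar c_{ij}$, and its spread is at most $\Delta$. On these faces, $(\lambda^0)^T(b_0-\sum_iA_iz_i)$ vanishes identically. We may thus delete one side constraint whose coefficient in $\lambda^0$ is nonzero, and solve the smaller problem recursively. It has the same feasible solutions, and the case with no side constraints is trivial.

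If the smaller problem is feasible, let $\lambda'$ be its optimum multipliers, padded with a zero. For each block, take an optimum dual solution for the objective $c_i-A_i^T\lambda'$ over $P'_i$. Let $\bar c'_{ij}$ be the resulting reduced costs of all variables of $P_i$. These are nonnegative wherever $\bar c_{ij}=0$, so we can compute $\tau\ge0$ with $\bar c'_{ij}+\tau\bar c_{ij}\ge0$ for all $i,j$. Then $g(\lambda'+\tau\lambda^0)$ is at most the optimum value plus $\tau g_0(\lambda^0)=0$. Hence $\lambda'+\tau\lambda^0$ minimizes $g$.

**Finding a primal solution.** Replace each block by its optimum face at the multipliers just found. By complementary slackness, every feasible solution of the new problem is optimum for (1). Draw new costs independently and uniformly from $\{1,\dots,K\}$, where $K$ is the least power of two that is at least $2(n4^q)^{d+1}$. Find optimum multipliers for these costs, and pass to the optimum faces again.

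Suppose $d+1$ of the resulting faces contain two vertices each, with differences $v_i\neq0$. The vectors $A_iv_i\in\mathbf R^d$ satisfy a nontrivial dependency $\sum_i\gamma_iA_iv_i=0$, which we fix in advance for each possible choice of blocks and vertices. The ties imply $\sum_i\gamma_ic_i^Tv_i=0$. This is a nontrivial equation in the random costs, so it holds with probability at most $1/K$. A block has at most $2^q$ vertices, so there are at most $(n4^q)^{d+1}$ choices.

With probability at least $1/2$, then, all but at most $d$ faces are points. We check this and draw again if necessary. One linear program in at most $dq$ variables now completes the solution. This proves Theorem 1. □

Inequality side constraints are also covered. A slack variable has an upper bound that we can compute from the blocks, so it can be added as an interval block.

## 4.1 Multiple-Choice and Bounded-Variable Problems

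Suppose every block is a standard simplex, so that $\Delta=1$. Then (1) is the relaxation of a multi-constrained knapsack problem on a partition matroid, in which one element is chosen from each of $n$ classes of size at most $q$. The case $q=2$ includes

$$\max\{c^Tz:\ Az=b,\ 0\le z\le u\}\qquad\text{and}\qquad\min_{\lambda\in\mathbf R^d}\sum_{i=1}^n|a_i^T\lambda-y_i|,$$

where $A$ has $d$ rows and all data are arbitrary finite reals. For these problems, classical subroutines already give a bound that is subexponential in $d$.

**Corollary 2** *If every block is a standard simplex with at most $q$ vertices, then for fixed $\epsilon>0$ problems (1) and (2) can be solved in an expected*

$$n^{1+\epsilon}\,(dq)^{O(1/\epsilon)}\,2^{O(\sqrt{d\log d})}$$

*operations. Under the assumption of Corollary 1, the last factor can be omitted.*

**Proof:** A linear program over one block is solved by scanning its vertices. A condition is a list of at most $q$ linear inequalities in $\lambda$. A level-0 instance needs one extra variable for each block in its objective, so it has at most $3d+2$ variables. The last program in the primal recovery has at most $2d$ equations, and we solve it through its dual. A program with $O(d)$ variables and $m$ inequalities takes an expected $m\,2^{O(\sqrt{d\log d})}$ operations [Kal92, MSW96, Cla95]. □

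A block with arbitrary real coefficients can be replaced by a simplex on its at most $2^q$ vertices. The spread hypothesis can therefore be dropped from Theorem 1 if $q$ is replaced by $2^q$.

## 4.2 Blocks with Small Integer Data

Suppose the entries of $B_i$ and $b_i$ are integers of absolute value at most $H$. Examples are flow polytopes with integer supplies and capacities, and the path polytopes of finite dynamic programs. Here $\log\Delta=O(q\log(qH))$, so for fixed $\epsilon>0$ Theorem 1 gives an expected

$$n^{1+\epsilon}\,(dq\log2H)^{O(1/\epsilon)}$$

steps, for arbitrary real costs and side constraints.

Dualizing each block turns (2) into

$$\min\Big\{b_0^T\lambda+\sum_ib_i^Ty_i:\ A_i^T\lambda+B_i^Ty_i\ge c_i\ \text{ for all }i\Big\}.$$

This is a two-stage stochastic program with $d$ free first-stage variables, $n$ scenarios and complete recourse. The same bound applies to it, and only the recourse matrices $B_i$ and recourse costs $b_i$ need be small integers.

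Two questions remain open. Can the factor $n^\epsilon$ be replaced by a power of $\log n$ with a fixed exponent? Does a similar bound hold for a single large matroid, or for a connected graph of bounded tree-width?
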